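# A Coevolutionary Algorithm with Optimal Approximation Guarantees on Perturbed Potential Games with Boundedly Many Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Coevolutionary algorithms can find better Nash equilibria than best response dynamics on some constructed potential games. We determine how good their guarantees can be in general, and whether another black-box algorithm could do better. We consider every class of exact potential games obtained by adding up local games from an arbitrary library, which includes congestion games with any family of cost functions. We assume $I$ players with a fixed number $k$ of strategies each and payoffs in $[-1,1]$. Algorithms are allowed an additive error $\varepsilon I$, and must tolerate some fixed, arbitrarily small perturbation of the payoffs.

In this setting one coevolutionary algorithm is optimal for all classes. With $O(I)$ payoff evaluations it achieves every approximation ratio for the potential that any black-box algorithm achieves with $2^{o(I)}$ evaluations. A further $O(I^2)$ evaluations turn its solution into an approximate Nash equilibrium. The hidden constants are very large.

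For coordination games played in groups of size $d$, the optimal ratio is exactly $k^{1-d}$. For affine congestion games it is $2-\Theta(1/k)$ for the potential and $5/2-\Theta(1/k)$ for the social cost, whereas best response dynamics from a random start can approach $2$ and $5/2$ already for $k=2$. When $k$ is unbounded and two extra resources of negligible cost are allowed, beating the price of anarchy takes exponentially many evaluations, for every family of positive cost functions.

**CCS Concepts:** • Theory of computation → Evolutionary algorithms; Quality of equilibria.

**Keywords:** coevolution, potential games, black-box complexity, price of anarchy

## 1 Introduction

In an exact potential game [13], a single function records the gain of every unilateral deviation. Its local maxima are the pure Nash equilibria, and they can differ widely in quality. In congestion games with affine costs, for example, an equilibrium can have $5/2$ times the optimal social cost [2, 5]. When a game is available only through a simulator, one would like to reach a good equilibrium using payoff evaluations alone.

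Hevia Fajardo, Toutouh, Hemberg, O'Reilly and Lehre [9] began the runtime analysis of coevolutionary algorithms in this setting. They constructed a game on which their algorithm, NCP-CoEA, finds the equilibrium of highest potential while best response dynamics almost never do. They also reported experiments suggesting that such an advantage is common. This raises two questions. Can coevolution guarantee better equilibria on whole natural classes of games? If so, how close does it come to the best black-box algorithm?

In this work we answer both questions for games with a fixed number of strategies per player and bounded payoffs. Guarantees are up to an additive error $\varepsilon I$, where $I$ is the number of players. We require algorithms to tolerate a small constant error in each payoff, so they must also work on near-potential games [3].

Our main result concerns the *Speciating CoEA*. This algorithm samples populations of strategy profiles and groups the players into species according to the payoffs they receive. It uses no information about the class of games. We prove that, for every class generated by a library of local games and every approximation ratio for the potential, one of two things happens (Theorem 4.4). Either the algorithm achieves the ratio with $O(I)$ evaluations, or every black-box algorithm needs exponentially many. The proof converts any game on which the algorithm fails into games from the same class whose perturbations defeat all algorithms. The constant in $O(I)$ is a tower of exponentials in the precision, so the result describes what coevolution can achieve and is not a practical recommendation.

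We then study the optimal ratios, in the same setting, for natural classes.

- For coordination games played in groups of size $d$, with $k$ strategies per player, the optimal ratio is exactly $k^{1-d}$ (Theorem 4.6).
- For affine congestion games, the algorithm finds an approximate equilibrium within a factor $2-\frac{4}{5k}$ of the minimum Rosenthal potential and $\frac52-\frac{2}{5k}$ of the minimum social cost (Theorem 4.8). The improvement of order $1/k$ is best possible (Theorem 4.10). Best response dynamics from a random start guarantee no constant improvement over $2$ and $5/2$, even with two strategies (Theorem 4.12).

Finally, the advantage disappears when the number of strategies is unbounded. For any family of positive cost functions, two extra resources of negligible cost suffice to make beating the price of anarchy exponentially hard, even with exact payoffs (Theorem 4.11).

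Section 2 reviews related work. Section 3 defines the model and the algorithm. Section 4 proves the general theorem and then its applications. Section 5 concludes.

## 2 Related Work

**Quality of equilibria.** Congestion games are exact potential games [16]. With affine costs, every Nash equilibrium is within a factor $5/2$ of the minimum social cost [2, 5] and within a factor $2$ of the minimum potential [4]. Roughgarden [18] showed that price of anarchy bounds for congestion games extend to no-regret learning. He also derived lower bounds on the price of anarchy from complexity lower bounds [17]. Our Theorem 4.11 goes in the opposite direction.

When an affine game is given explicitly, the best polynomial-time ratio for the social cost of an arbitrary profile is $2$, unless P = NP [14]. Those algorithms read the resources of the game, which a black-box algorithm cannot do. Hill, Collins and Brown [10] show that in worst-case congestion games the players are indifferent between their equilibrium and optimal strategies. We use such indifference to hide the optimum.

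**Coevolution and payoff queries.** The closest work is [9]. We use its oracle model and its telescoping comparison of profiles. Its result on equilibrium quality concerns one constructed game. Fearnley et al. [7] study the number of payoff queries needed to find some equilibrium. Using interaction outcomes to tell individuals apart is an established idea in coevolution, see de Jong and Pollack [6].

**Generic optimal algorithms.** Raghavendra and Steurer [15] gave a rounding scheme for all constraint satisfaction problems that merges similar variables, and whose failure yields a gap instance. Yoshida [21] proved an unconditional optimality theorem for constant-time algorithms that can inspect the constraints of a bounded-degree instance. Our argument follows this pattern, but our algorithm never sees the local games.

We also borrow two techniques. The energy increment in Lemma 4.2 comes from regularity lemmas, in particular [1]. Replicating an instance and flattening it near its symmetric points is Vondrák's symmetry gap method [20]. That method starts from a given symmetric instance and proves a lower bound. Here the failure of an algorithm supplies the instance, which is why the bounds match. Hardness caused by small oracle errors is also known in submodular optimisation [8].

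## 3 Preliminaries

We write $[n]:=\{1,\dots,n\}$ and let $\Delta$ be the simplex of probability distributions on $[k]$, where $k\ge2$. We use Hoeffding's inequality, which also holds for sampling without replacement [11]: the mean of $m$ samples from $[0,1]$ differs from its expectation by more than $\theta$ with probability at most $2e^{-2m\theta^2}$.

**Potential games.** A game has players $[I]$, profiles $\sigma\in[k]^I$ and payoff functions $u_i$. It is an *exact potential game* with potential $P$ if $u_i(\sigma)-P(\sigma)$ does not depend on the strategy of player $i$, for every $i$. We write $P_{\max}:=\max_\sigma P(\sigma)$. A profile is an *$\varepsilon$-Nash equilibrium* if no player can gain more than $\varepsilon$ by deviating.

A game is *normalised* if all its payoffs lie in $[-1,1]$. In that case, changing one strategy changes $P$ by at most $2$.

**Definition 3.1.** A *library* $\Gamma$ is any set of finite exact potential games, each with a fixed potential. We call the players of these games *roles*.

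A *placement* of a game on $I$ players assigns its roles to distinct players and specifies, for each role, a map from $[k]$ to the strategies of that role. Each assigned player acts through this map and receives the payoff of the role. The other players receive $0$. The potential of the placement is that of the placed game.

The class $\mathcal G(\Gamma,k)$ consists of all finite non-negative linear combinations of placements of games from $\Gamma$. Payoffs and potentials are combined with the same coefficients.

The library may be infinite, and its games may have arbitrarily many roles. Placements compose, so every non-negative combination of placements of a game in $\mathcal G(\Gamma,k)$ again belongs to $\mathcal G(\Gamma,k)$.

For example, a resource with cost function $c$ is a game in which each role uses the resource or abstains. With $\nu$ users, each user receives $-c(\nu)$ and the potential is $-\sum_{j\le\nu}c(j)$. A library of resources generates the congestion games whose costs are non-negative multiples of the given functions. A player may list the same set of resources, possibly empty, as several strategies. For congestion games we write $\Phi:=-P$ for the Rosenthal potential, $\mathrm{SC}$ for the sum of the players' costs, and $\mathrm{OPT}:=\min\mathrm{SC}$.

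**Black-box algorithms.** A *$\delta$-perturbation* of a game is any game, not necessarily a potential game, whose payoffs $\tilde u_i$ satisfy $|\tilde u_i(\sigma)-u_i(\sigma)|\le\delta$ for all $i$ and $\sigma$. An algorithm knows $I$ and $k$, and one *evaluation* returns $\tilde u_i(\sigma)$ for a player and a profile of its choice. It may use randomness and unlimited computation.

**Definition 3.2.** A ratio $\alpha>0$ is *attainable* on $\mathcal G(\Gamma,k)$ if for every $\varepsilon>0$ there are $\delta>0$ and an algorithm using $2^{o(I)}$ evaluations with the following property. On every $\delta$-perturbation of a normalised game in $\mathcal G(\Gamma,k)$, with probability at least $1/2$, it outputs a profile $\sigma$ with
$$P(\sigma)\ge\alpha P_{\max}-\varepsilon I .$$

For congestion games this reads $\Phi(\sigma)\le\alpha\Phi_{\min}+\varepsilon I$. Attainable ratios for the social cost are defined in the same way.

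The perturbation cannot be dropped from our lower bounds. For instance, the potential of an affine congestion game is a sum of terms involving at most two players each, so polynomially many exact evaluations determine it up to a constant.

**Algorithm.** The algorithm has one parameter, a precision $\eta\le1/3$ with $1/\eta\in\mathbb N$. Put
$$\xi:=\eta^4/(2k),\qquad R:=\xi^{-2}.$$
It maintains a partition of the players into *species*. When there are $m$ species, the population has size $\lambda(m)$, where $\lambda$ is the function from Lemma 3.3.

To compare profiles, let $\sigma^{[i]}$ agree with $\sigma$ on the first $i$ players and equal $1$ on the rest, and define
$$\operatorname{score}(\sigma):=\sum_{i=1}^I\Big(\tilde u_i(\sigma^{[i]})-\tilde u_i(\sigma^{[i-1]})\Big).$$
This is the telescoping sum of [9], taken against a fixed profile. On an $\eta$-perturbation it differs from $P(\sigma)-P(1,\dots,1)$ by at most $2\eta I$.

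**Algorithm 1** Speciating CoEA

1. Set $\Pi_0:=\{[I]\}$.
2. For each generation $t=0,\dots,R-1$:
   - (a) Create $\lambda(|\Pi_t|)$ profiles independently. To create one, draw $x_C\in\Delta$ uniformly and independently for each species $C\in\Pi_t$, and let each player in $C$ draw its strategy independently from $x_C$.
   - (b) For each new profile $\sigma$ and each $s\in[k]$, every player $i$ records $\tilde u_i(\sigma_{-i},s)$, rounded to the nearest multiple of $\eta$.
   - (c) Obtain $\Pi_{t+1}$ by splitting each species into groups of players with identical records.
3. Select a profile of highest score among all profiles created.
4. While some player can increase its observed payoff by more than $3\eta$, let one such player do so. Output the final profile.

On an $\eta$-perturbation of a normalised game, a recorded payoff takes at most $4/\eta+1$ values. Hence $|\Pi_{t+1}|\le|\Pi_t|(4/\eta+1)^{k\lambda(|\Pi_t|)}$, and the number of profiles created is bounded in terms of $k$ and $\eta$ alone. Steps 1–3 therefore use $O(I)$ evaluations.

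Each move in Step 4 raises $P$ by more than $\eta$, so there are at most $2I/\eta$ moves. Step 4 thus uses $O(I^2)$ evaluations, never lowers $P$, and ends in a $5\eta$-Nash equilibrium of the unperturbed game.

### 3.1 Sampling and Indistinguishability

Let $\Pi$ be a partition of the players and let $x\in\Delta^\Pi$. We define a distribution $\mathcal D_x$ on profiles as follows. Draw $r\in\Delta^\Pi$ uniformly, and then let each player in species $C$ play independently according to $(1-\eta)x_C+\eta r_C$. Put
$$\bar P(x):=\mathbb E_{\sigma\sim\mathcal D_x}P(\sigma),\qquad \bar u_{i,s}(x):=\mathbb E_{\sigma\sim\mathcal D_x}u_i(\sigma_{-i},s),\qquad V(\Pi):=\max_{x}\bar P(x).$$
The random shift $r$ makes these functions smooth whatever the game is. As a result, a population of constant size captures them at all points $x$ at once.

**Lemma 3.3.** *There is a function $\lambda$, depending only on $k$ and $\eta$, with the following property. On any $\eta$-perturbation of a normalised exact potential game, with probability at least $1-\eta$, every generation $t$ satisfies:*

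*(S1) Some profile of the generation has potential at least $V(\Pi_t)-3\eta I$.*

*(S2) There is a set of at most $\xi I$ players, called inaccurate, such that the following holds. For every $x\in\Delta^{\Pi_t}$ and $s\in[k]$ there is a function $h:[I]\to[-1,1]$, constant on each species of $\Pi_{t+1}$, with $|h(i)-\bar u_{i,s}(x)|\le5\eta$ for all other players $i$.*

*Proof.* Condition on $\Pi_t$ and let $m:=|\Pi_t|$. The point $(1-\eta)x+\eta r$ is uniform on the set $B_x:=(1-\eta)x+\eta\Delta^m$, which has relative volume $\eta^{(k-1)m}$ in $\Delta^m$. The uniform distribution on $B_x$ depends continuously on $x$ in total variation distance. By compactness, there is a finite set $X\subset\Delta^m$, depending only on $m,k,\eta$, such that every $x$ has some $x'\in X$ for which this distance is at most $\eta$. Then
$$|\bar u_{i,s}(x)-\bar u_{i,s}(x')|\le2\eta,\qquad|\bar P(x)-\bar P(x')|\le2\eta I. \tag{1}$$

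For $x'\in X$, consider those profiles of the generation whose parameter, drawn in Step 2(a), lies in $B_{x'}$. Given which profiles these are, they are independent samples from $\mathcal D_{x'}$. Their number tends to infinity in probability as $\lambda(m)$ grows. Call player $i$ *accurate* if, for all $x'\in X$ and $s\in[k]$, this sample is non-empty and its mean of $u_i(\sigma_{-i},s)$ is within $\eta$ of $\bar u_{i,s}(x')$.

The variables $u_i(\sigma_{-i},s)$ and $P(\sigma)/I$ have variance at most $1$. By Chebyshev's inequality, the following two probabilities therefore tend to $0$ as $\lambda(m)$ grows, uniformly over all games:

- the probability that a given player is inaccurate;
- the probability that, for some $x'\in X$, the sample is empty or its mean of $P$ is below $\bar P(x')-\eta I$.

Apply Markov's inequality to the number of inaccurate players. We can then choose $\lambda(m)$ so that, with probability at least $1-\eta/R$, at most $\xi I$ players are inaccurate and the second event does not occur.

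Now (1) gives (S1). For (S2), let $h(i)$ be the mean of the recorded payoffs of $i$ for strategy $s$ over the sample for $x'$, truncated to $[-1,1]$. It depends only on the record of $i$. For accurate $i$, its error is at most $2\eta$ from (1), plus $\eta$ each from sampling, perturbation and rounding. A union bound over the $R$ generations completes the proof. □

All our lower bounds use the following standard argument.

**Lemma 3.4.** *Consider a random game together with a set of profiles, called blind, that may depend on the game. Suppose that the payoffs at blind profiles equal those of a fixed game $H_0$, and that each fixed profile is blind with probability at least $1-q$. Then an algorithm making at most $Q$ evaluations outputs a blind profile with probability at least $1-(Q+1)q$.*

*Proof.* Fix the random choices of the algorithm and run it on $H_0$. It queries or outputs at most $Q+1$ profiles. With probability at least $1-(Q+1)q$ all of them are blind, and then the run on the random game is the same. □

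## 4 Runtime Analysis

We first show that the algorithm reaches a partition within whose species the payoffs reveal almost nothing about the optimum. We then show that every such partition gives a lower bound for all algorithms.

Fix a normalised game and a profile $o$ that maximises $P$. For the analysis only, give player $i$ a distribution $y_i$ on *labels* $\ell\in[k]$, defined by
$$y_i(\ell):=(1-\eta)\mathbf 1[\ell=o_i]+\eta/k .$$
For a species $C$ of a partition $\Pi$, let $p_C$ be the average of $y_i$ over $i\in C$. Note that $p_C(\ell)\ge\eta/k$. Define
$$v_{C,s}(x):=\frac1{|C|}\sum_{i\in C}\bar u_{i,s}(x),\qquad v^{\ell}_{C,s}(x):=\frac1{|C|\,p_C(\ell)}\sum_{i\in C}y_i(\ell)\,\bar u_{i,s}(x).$$
The first quantity is the mean payoff of strategy $s$ in the species. The second is the same mean conditioned on the label $\ell$.

**Definition 4.1.** A species $C$ is *opaque* if $|v^\ell_{C,s}(x)-v_{C,s}(x)|\le12\eta$ for all $x\in\Delta^\Pi$ and all $\ell,s\in[k]$. The partition $\Pi$ is *opaque* if its non-opaque species contain at most $\eta^2I$ players in total.

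**Lemma 4.2.** *Run Algorithm 1 on an $\eta$-perturbation of a normalised exact potential game. With probability at least $1-\eta$, there is an opaque partition $\Pi$ such that the profile selected in Step 3 has potential at least $V(\Pi)-7\eta I$.*

The species may keep splitting in every generation. However, they can acquire only a bounded amount of information about the one profile $o$, so some generation acquires almost none.

*Proof.* Assume that (S1) and (S2) hold in every generation. Let $y_i^t$ be the average of the vectors $y_j$ over the species of $i$ in $\Pi_t$. Since $\Pi_{t+1}$ refines $\Pi_t$,
$$\sum_i\|y_i^{t+1}-y_i^t\|_2^2=\sum_i\|y_i^{t+1}\|_2^2-\sum_i\|y_i^t\|_2^2 .$$
Both sums on the right lie in $[0,I]$. Hence for some $t<R$ the left side is at most $I/R$. By the Cauchy–Schwarz inequality, $\sum_i\|y^{t+1}_i-y^t_i\|_\infty\le\xi I$.

Take $\Pi:=\Pi_t$. Every score has error at most $2\eta I$, so (S1) gives the claimed bound on the potential.

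To show that $\Pi$ is opaque, put $e_i:=\|y_i^{t+1}-y_i^t\|_\infty+\mathbf 1[i\text{ is inaccurate}]$. Then $\sum_ie_i\le2\xi I$. Therefore the species that violate
$$\sum_{i\in C}e_i\le\eta^2|C|/k \tag{2}$$
contain at most $2\xi kI/\eta^2=\eta^2I$ players.

Let $C$ satisfy (2), and fix $x,\ell,s$. Write $p:=p_C(\ell)$ and take $h$ from (S2). As $h$ is constant on the species of $\Pi_{t+1}$,
$$p|C|\big(v^\ell_{C,s}(x)-v_{C,s}(x)\big)=\sum_{i\in C}(y_i(\ell)-p)\big(\bar u_{i,s}(x)-h(i)\big)+\sum_{i\in C}\big(y_i^{t+1}(\ell)-y_i^t(\ell)\big)h(i).$$
We have $\sum_{i\in C}|y_i(\ell)-p|\le2p|C|$, so the accurate players contribute at most $10\eta p|C|$ to the first sum in absolute value. All the remaining terms contribute at most $2\sum_{i\in C}e_i\le2\eta p|C|$, by (2) and $p\ge\eta/k$. Hence $C$ is opaque. □

**Lemma 4.3.** *Let $\Pi$ be an opaque partition of a normalised game $G\in\mathcal G(\Gamma,k)$. There is $c>0$ such that the following holds for all sufficiently large multiples $N$ of $k/\eta$.*

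*There are a normalised game $H\in\mathcal G(\Gamma,k)$ with $n$ players, where $NI\le n\le(1+\eta)NI$, and an exact potential game $\tilde H$ that is an $18\eta$-perturbation of $H$. The potential $P_H$ of $H$ satisfies:*

1. *$\max P_H\ge N(P_{\max}-4\eta I)$.*
2. *After a suitable random renaming of the players, every algorithm making at most $e^{cn}$ evaluations of $\tilde H$ outputs a profile with $P_H\le N(V(\Pi)+\eta I)$, with probability at least $1-e^{-cn}$.*

We turn the players of $G$ into roles that are filled at random from a large population. This erases all differences between players other than species and label. A query cannot be correlated with labels that the algorithm does not know, and by opacity an uncorrelated query does not reveal them.

*Proof.* **The games $H$ and $H_0$.** Put $m_C:=1$ for opaque species and $m_C:=1/\eta$ for the others. For each species $C$ and label $\ell$, create
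$$n_{C,\ell}:=N\,m_C\,|C|\,p_C(\ell)$$
players, which we call *agents*. These numbers are integers and are at least $N\eta/k$. Since $\Pi$ is opaque, their total $n$ lies in the stated range.

Consider the following random placement of $G$ on the agents.

- Each role $i\in C$ independently draws a label $\ell_i$ from $y_i$. The roles are then assigned to distinct, uniformly random agents of the corresponding species and labels.
- Independently, draw $r\in\Delta^\Pi$ uniformly. Each role $i\in C$ is independently *frozen* with probability $\eta$. A frozen role has a constant strategy map, whose value is drawn from $r_C$. Every other role has the identity map.

There are finitely many placements. Let $H$ be $N$ times the expectation of this random placement, so that $H\in\mathcal G(\Gamma,k)$. Denote its payoffs by $U_a$. An agent of species $C$ and label $\ell$ receives role $i\in C$ with probability $y_i(\ell)/n_{C,\ell}$. It thus receives some role with probability $1/(Nm_C)$. Hence $|U_a|\le1/m_C$, and $H$ is normalised.

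If every agent plays its label, then role $i$ plays $o_i$ with probability at least $1-2\eta$. This proves the first claim.

Define $H_0$ in the same way, except that labels are ignored: the roles in $C$ go to distinct, uniformly random agents of species $C$. Denote its payoffs by $U^0_a$ and its potential by $P_0$. Again $|U_a^0|\le1/m_C$. The game $H_0$ is invariant under permutations of the agents within species.

**Comparing the two games.** For a profile $\tau$ of the agents, let $x_C$ be the empirical distribution of strategies in species $C$. Let $z_{C,\ell}$ be the empirical distribution among its agents with label $\ell$, and put
$$D(\tau):=\max_{C,\ell}\|z_{C,\ell}-x_C\|_\infty .$$
In the next estimates, constants may depend on $G,\Pi,\eta$ but not on $N$.

Assigning roles with replacement instead of without changes the distribution by $O(1/N)$ in total variation. Replacing each $z_{C,\ell}$ by $x_C$ changes it by $O(D(\tau))$. So in both games, the profile played by the roles is within $O(D(\tau)+1/N)$ of $\mathcal D_x$. The same holds for the other roles when we condition on a given agent receiving role $i$.

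Role $i$ itself is frozen with probability $\eta$, which changes its expected payoff by at most $2\eta$. Thus, for an agent $a$ with label $\ell$ in an opaque species $C$,
$$\big|U_a(\tau)-v^\ell_{C,\tau_a}(x)\big|,\ \big|U^0_a(\tau)-v_{C,\tau_a}(x)\big|\ \le\ 2\eta+O(D(\tau)+1/N).$$
For all other agents, $|U_a-U^0_a|\le2\eta$. Consequently there is a constant $K\ge1$ such that, for all $a$ and $\tau$,
$$|U_a(\tau)-U_a^0(\tau)|\le16\eta+K(D(\tau)+1/N), \tag{3}$$
$$|P_H(\tau)-P_0(\tau)|,\ |P_H(\tau)-N\bar P(x)|\ \le\ K(ND(\tau)+1). \tag{4}$$
We also choose $K$ so that changing one agent's strategy changes $D$ by at most $K/N$.

**The perturbation.** Set $\theta:=\eta/(4K)$ and $\theta_0:=\theta e^{-2K^2/\eta}$. Define
$$\psi(\tau):=\begin{cases}0,&D(\tau)\le\theta_0,\\ \frac{\eta}{2K^2}\ln\big(D(\tau)/\theta_0\big),&\theta_0<D(\tau)<\theta,\\ 1,&D(\tau)\ge\theta.\end{cases}$$
Write $\tau^a:=(\tau_{-a},1)$, and let $\tilde H$ have payoffs
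$$\tilde U_a(\tau):=U_a^0(\tau)+\psi(\tau^a)\,(U_a-U_a^0)(\tau)+\big(\psi(\tau)-\psi(\tau^a)\big)(P_H-P_0)(\tau).$$
For $\tilde P:=P_0+\psi\cdot(P_H-P_0)$ we get
$$(\tilde U_a-\tilde P)(\tau)=(1-\psi(\tau^a))\,(U_a^0-P_0)(\tau)+\psi(\tau^a)\,(U_a-P_H)(\tau).$$
This does not depend on $\tau_a$, so $\tilde H$ is an exact potential game.

Next,
$$|\tilde U_a-U_a|\le(1-\psi(\tau^a))\,|U_a-U_a^0|+|\psi(\tau)-\psi(\tau^a)|\,|P_H-P_0| .$$
The first term vanishes unless $D(\tau)\le\theta+K/N$. By (3), it is then at most $17\eta$ for large $N$. By (4) and the derivative of the logarithm, the second term is at most
$$\frac{\eta}{2K^2}\cdot\frac{K/N}{\max\{\theta_0,\,D(\tau)-K/N\}}\cdot K(ND(\tau)+1)\le\eta,$$
provided that $(K+1)/N\le\theta_0$. Hence $\tilde H$ is an $18\eta$-perturbation of $H$.

**Hiding the labels.** Rename the agents by a uniformly random permutation within each species. Call $\tau$ blind if $D(\tau)\le\theta_0/2$. For large $N$, a blind profile has $\psi(\tau)=\psi(\tau^a)=0$ for all $a$, so its payoffs in $\tilde H$ are those of $H_0$.

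For a fixed profile, each $z_{C,\ell}$ is the empirical distribution of a sample of $\Omega(N)$ agents drawn without replacement from species $C$. By Hoeffding's inequality, the profile is blind with probability $1-e^{-\Omega(n)}$. By (4), every blind profile has $P_H\le N(V(\Pi)+\eta I)$ for large $N$. Lemma 3.4 now gives the second claim. □

Combining the two lemmas gives the main theorem.

**Theorem 4.4.** *Let $k\ge2$, $\alpha>0$ and $\varepsilon,\delta\in(0,1)$. Run Algorithm 1 with precision*
$$\eta\le\min\{\delta/18,\ \varepsilon/(16\alpha+32)\}.$$
*For every library $\Gamma$, at least one of the following holds.*

*(a) On every $\eta$-perturbation of a normalised game in $\mathcal G(\Gamma,k)$, with probability at least $1-\eta$, the algorithm selects a profile with $P\ge\alpha P_{\max}-\varepsilon I$ after $O(I)$ evaluations. After $O(I^2)$ further evaluations, it outputs an $\varepsilon$-Nash equilibrium with at least that potential. The hidden constants depend only on $k$ and $\eta$.*

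*(b) There is $c>0$ such that, for infinitely many $n$, there is a distribution over $\delta$-perturbations of normalised $n$-player games in $\mathcal G(\Gamma,k)$ with the following property. Every algorithm making at most $e^{cn}$ evaluations outputs a profile with $P\ge\alpha P_{\max}-\varepsilon n/2$ with probability at most $e^{-cn}$. These perturbations are themselves exact potential games.*

*Proof.* The numbers of evaluations and the properties of Step 4 were established in Section 3. So if (a) fails, there is a game $G$ with a perturbation on which the selected profile has potential below $\alpha P_{\max}-\varepsilon I$ with probability greater than $\eta$.

Some such run also satisfies the conclusion of Lemma 4.2. Hence $G$ has an opaque partition with $V(\Pi)<\alpha P_{\max}-\varepsilon I+7\eta I$. Apply Lemma 4.3. With probability at least $1-e^{-cn}$, the output of any algorithm making at most $e^{cn}$ evaluations satisfies
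$$P_H<N(\alpha P_{\max}-\varepsilon I+8\eta I)\le\alpha\max P_H-\big(\varepsilon-(4\alpha+8)\eta\big)NI\le\alpha\max P_H-\tfrac34\varepsilon NI .$$
Since $n\le\frac32NI$, this gives (b). □

**Corollary 4.5.** *If a ratio is attainable on $\mathcal G(\Gamma,k)$, then Steps 1–3 of Algorithm 1 attain it with $O(I)$ evaluations.*

*Proof.* Given $\varepsilon$, take the tolerance $\delta$ that Definition 3.2 provides for error $\varepsilon/2$. Then (b) is impossible, so (a) holds. □

### 4.1 The Exact Ratio on Coordination Games

Lemma 4.2 also gives a method for computing optimal ratios: it suffices to bound $V(\Pi)$ for opaque partitions. As a first example, let $\Gamma_d$ consist of all games with $d\ge2$ roles in which every role receives the same non-negative payoff. This common payoff is also the potential.

Nash equilibria in the resulting class can have potential $0$ although $P_{\max}>0$. Uniform random play guarantees the ratio $k^{-d}$ in expectation. When the local games are given explicitly, linear programming achieves $k^{1-d}$ [19].

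**Theorem 4.6.** *A ratio $\alpha$ is attainable on $\mathcal G(\Gamma_d,k)$ if and only if $\alpha\le k^{1-d}$.*

*Proof.* Write $P=\sum_ef_e$ and $u_i=\sum_{e\ni i}f_e$, where $e$ ranges over the sets of $d$ players and $f_e\ge0$ depends only on the players in $e$. Let $\Pi$ be opaque. Choose
$$x_C(s):=p_C(s)^{1/d}/Z_C,\qquad Z_C:=\sum_sp_C(s)^{1/d}\le k^{1-1/d}.$$
For $i\in C$, abbreviate $x_i:=x_C(o_i)$ and $p_i:=p_C(o_i)$.

We use, in turn, $\sum_iu_i=dP$, opacity, and $y_i(o_i)\ge1-\eta$. Since payoffs are non-negative,
$$\begin{aligned}d\bar P(x)&\ge(1-\eta)\sum_C|C|\sum_sx_C(s)\,v_{C,s}(x)\\&\ge(1-\eta)\sum_C|C|\sum_sx_C(s)\,v^s_{C,s}(x)-13\eta I\\&\ge(1-\eta)^2\sum_i\frac{x_i}{p_i}\,\bar u_{i,o_i}(x)-13\eta I .\end{aligned}$$
Moreover $\bar u_{i,o_i}(x)\ge(1-\eta)^{d-1}\sum_{e\ni i}f_e(o)\prod_{j\in e\setminus\{i\}}x_j$. By the inequality of arithmetic and geometric means,
$$\Big(\prod_{j\in e}x_j\Big)\sum_{i\in e}\frac1{p_i}\ge d\prod_{j\in e}x_jp_j^{-1/d}\ge d\,k^{1-d}.$$
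Therefore $V(\Pi)\ge(1-\eta)^{d+1}k^{1-d}P_{\max}-13\eta I$. As $0\le P_{\max}\le I/d$, Lemma 4.2 shows that every $\alpha\le k^{1-d}$ is attainable.

For the converse, give each player a uniformly random shift $h_i\in\mathbb Z_k$. Every set of $d$ players earns $1/\binom{I-1}{d-1}$ if its shifted strategies $\sigma_i+h_i$ are all equal, and $0$ otherwise. This game is normalised and has $P_{\max}=I/d$.

Call a profile blind if all its payoffs are within $\delta$ of $k^{1-d}$, and perturb the payoffs at blind profiles to exactly $k^{1-d}$. By Hoeffding's inequality, a fixed profile is blind with probability $1-e^{-\Omega(I)}$. Blind profiles have $P\le(k^{1-d}+\delta)P_{\max}$. Since $\delta$ can be arbitrarily small, Lemma 3.4 excludes every $\alpha>k^{1-d}$. □

### 4.2 Beating the Price of Anarchy on Affine Congestion Games

Affine congestion games are generated by resources with costs $c(\nu)=1$ and $c(\nu)=\nu$. For a product distribution $x$ on profiles, let $\Phi(x)$ be the expected potential. Let $c_{i,s}(x)$ be the expected cost of player $i$ when it plays $s$. Put
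$$\beta:=2-\frac4{5k},\qquad M(q):=1+\frac25\Big(q-\frac1k\Big).$$

The next lemma refines the usual proof that equilibria are within a factor $2$ of the minimum potential. It gives more weight to an optimal strategy that is already played with large probability.

**Lemma 4.7.** *In an affine congestion game, every product distribution $x$ and every profile $o$ satisfy*
$$\Phi(x)\le\beta\,\Phi(o)+\sum_i\Big(\sum_sx_i(s)\,c_{i,s}(x)-M(x_i(o_i))\,c_{i,o_i}(x)\Big).$$

*Proof.* By linearity it suffices to treat one resource. Let $O$ be its set of users under $o$, and let $\omega:=|O|$. Let $q_i$ be the probability that player $i$ uses it under $x$. For $i\in O$ we have $x_i(o_i)\le q_i$, and $M$ is increasing.

For constant cost, the claim follows from $M\le7/5\le\beta$. For cost $c(\nu)=\nu$, put $m_0:=M(0)=\beta/2\in[4/5,1]$. It is enough to show
$$\sum_{i\in O}M(q_i)\Big(1+\sum_{j\ne i}q_j\Big)-\sum_{i<j}q_iq_j\le m_0\,\omega(\omega+1).$$
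The left side is affine in each $q_i$ separately, so we may assume that all $q_i\in\{0,1\}$. Suppose that $\nu$ of them equal $1$, and that $Y\le\omega$ of these belong to $O$. The inequality becomes
$$m_0\,\omega(\nu-\omega)+Y\big(\tfrac25\nu-m_0\big)\le\binom\nu2 .$$

If $\frac25\nu\le m_0$, this follows from $\omega(\nu-\omega)\le\binom\nu2$. Otherwise $\nu\ge3$. Replacing $Y$ by $\omega$ and maximising over real $\omega$ bounds the left side by
$$\frac{\big(m_0(\nu-1)+\frac25\nu\big)^2}{4m_0}=\frac{\nu(\nu-1)}4\Big(z+\frac45+\frac4{25z}\Big),\qquad z:=\frac{m_0(\nu-1)}\nu\in\big[\tfrac12,1\big].$$
The last bracket is at most $49/25<2$. □

**Theorem 4.8.** *Run Algorithm 1 on an $\eta$-perturbation of a normalised affine congestion game with $k$ strategies per player. With probability at least $1-\eta$, it outputs a $5\eta$-Nash equilibrium $\sigma$ with*
$$\Phi(\sigma)\le\Big(2-\frac4{5k}\Big)\Phi_{\min}+29\eta I,\qquad \mathrm{SC}(\sigma)\le\Big(\frac52-\frac2{5k}\Big)\mathrm{OPT}+20\eta I .$$

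The idea is to let each species avoid strategies that it already uses heavily, and to apply Lemma 4.7 at a fixed point of this rule.

*Proof.* Let $\Pi$ be opaque. Write $a_{C,s}(x):=-v_{C,s}(x)\in[0,1]$ for the mean cost of $s$ in species $C$, which is continuous in $x$. By Kakutani's fixed-point theorem, there is $x\in\Delta^\Pi$ such that each $x_C$ is supported on the strategies minimising $M(x_C(s))\,a_{C,s}(x)$. Call this minimum $\zeta_C$. The function $q/M(q)$ is concave and $M(1/k)=1$, so Jensen's inequality gives
$$\sum_sx_C(s)\,a_{C,s}(x)=\zeta_C\sum_s\frac{x_C(s)}{M(x_C(s))}\le\zeta_C. \tag{5}$$

Apply Lemma 4.7 to the product distribution $(1-\eta)x+\eta r$ and the minimiser $o$ of $\Phi$. In the coefficients of the costs, replace $(1-\eta)x+\eta r$ by $x$, and then replace $o_i$ by a label drawn from $y_i$. Costs lie in $[0,1]$ and $M\le7/5$, so each replacement adds at most $2\eta$ per player. Averaging over $r$ yields
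$$-\bar P(x)\le\beta\Phi_{\min}+4\eta I+\sum_C|C|\Big(\sum_sx_C(s)\,a_{C,s}(x)+\sum_\ell p_C(\ell)\,M(x_C(\ell))\,v^\ell_{C,\ell}(x)\Big).$$

For an opaque species, $M(x_C(\ell))\,v^\ell_{C,\ell}(x)\le-\zeta_C+17\eta$ for every $\ell$. By (5), its bracket is at most $17\eta$. For any other species the bracket is at most $1$. Hence $-V(\Pi)\le\beta\Phi_{\min}+22\eta I$, and Lemma 4.2 gives the bound on $\Phi(\sigma)$.

For the social cost, let $\nu_e$ and $\omega_e$ be the loads of resource $e$ under $\sigma$ and under a social optimum. Non-negative integers satisfy $(\nu+1)(4\omega-\nu)\le2\omega(2\omega+1)\le6\omega^2$, that is,
$$\omega(\nu+1)\le\tfrac14\nu(\nu+1)+\tfrac32\omega^2 .$$
Combining this with the equilibrium condition gives
$$\mathrm{SC}(\sigma)\le\sum_e\omega_e\,c_e(\nu_e+1)+5\eta I\le\tfrac12\Phi(\sigma)+\tfrac32\mathrm{OPT}+5\eta I .$$
The claim follows from $\Phi_{\min}\le\mathrm{OPT}$. □

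### 4.3 The Price of Anarchy as a Black-Box Barrier

We now show that the gain must shrink as $k$ grows. The perturbation used here is simple, as it consists of two extra resources.

Let $G$ be a congestion game with $m$ roles, each having a *good* and a *bad* strategy. Suppose each role is independently good with probability $t$. Let $g(t)$ and $b(t)$ be the expected cost of a uniformly random role when it is made to play good and bad, respectively. Let $\varphi(t)$ be the expected potential divided by $m$. All three functions are polynomials.

Define $G_n$ as $n/m$ times the average of all placements of $G$ on $n$ players with identity strategy maps. In $G_n$, the cost of a player depends only on its own choice and the number $j$ of good players. We write it as $g_n(j)$ or $b_n(j)$. For $t=j/n$, these costs are $g(t)+O(1/n)$ and $b(t)+O(1/n)$, and the potential is $n\varphi(t)+O(1)$.

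The *planted game* is obtained from $G_n$ by giving each player $k$ strategies. One of them, chosen independently and uniformly, is good. The others are bad.

**Lemma 4.9.** *Let $\delta>|g(1/k)-b(1/k)|$, and let $\theta>0$ be sufficiently small. There is $c>0$ such that, for all large $n$, two resources with costs in $[0,\delta]$ can be added to the planted game with the following effect. Every algorithm making at most $e^{cn}$ evaluations outputs a profile with $|j/n-1/k|\le\theta$, with probability at least $1-e^{-cn}$.*

*Proof.* Let $J$ be the set of integers $j$ with $|j/n-1/k|\le\theta$, and let $\pi(j)$ be the element of $J$ nearest to $j$. Let $B$ be the maximum of $g_n$ and $b_n$ on $J$.

Add one resource to all good strategies, with cost $B-g_n(\pi(j))$ at load $j$. Add another to all bad strategies, with cost $B-b_n(\pi(j))$ at load $n-j$. By continuity, these costs lie in $[0,\delta]$ when $\theta$ is small and $n$ is large.

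Whenever $j\in J$, every player now pays exactly $B$. For a fixed profile, $j$ is binomial with parameters $n$ and $1/k$, so $j\in J$ with probability at least $1-2e^{-2\theta^2n}$. Lemma 3.4 applies. □

For affine costs we use a game $G(w)$ with three roles and two resources, where $w\in[0,1]$.

- The first resource has cost $3\nu$. It belongs to the good strategy of role 1 and the bad strategy of role 2.
- The second resource has cost $3w\nu$. It belongs to the good strategy of role 1 and the bad strategies of roles 2 and 3.

Direct calculation gives
$$g(t)=2-t+w(3-2t),\qquad b(t)=1+t+4w,\qquad\varphi(t)=1+t-t^2+w(3-t-t^2). \tag{6}$$

**Theorem 4.10.** *On affine congestion games with $k$ strategies per player, no ratio below $2-\frac2k+\frac1{k^2}$ is attainable for the potential. No ratio below $\frac52-\frac5{2k}+\frac1{k^2}$ is attainable for the social cost.*

*Proof.* Put $t:=1/k$ and $w:=(1-2t)/(1+2t)$. By (6), $g(t)=b(t)$, so Lemma 4.9 applies with arbitrarily small $\delta$ and $\theta$. The all-good profile has potential and social cost $(1+w)n$. Furthermore,
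$$\frac{\varphi(t)}{1+w}=2-2t+t^2,\qquad\frac{b(t)}{1+w}=\frac52-\frac52t+t^2 .$$
Dividing all costs by $6$ normalises the game. The two added resources then form a $\delta$-perturbation of it. □

For a non-empty family $\mathcal C$ of positive cost functions, consider the congestion games with $\mathrm{OPT}>0$ whose costs are positive multiples of functions in $\mathcal C$. The price of anarchy $\mathrm{PoA}(\mathcal C)$ is the supremum of $\mathrm{SC}(\sigma)/\mathrm{OPT}$ over their pure Nash equilibria $\sigma$.

**Theorem 4.11.** *Let $0<\rho<\mathrm{PoA}(\mathcal C)$ and $\delta>0$. There are $k$ and $c>0$ such that, for all large $n$, there is a distribution over congestion games with $n$ players and $k$ strategies per player with the following properties.*

1. *All but two resources have costs that are positive multiples of functions in $\mathcal C$. The remaining two have costs in $[0,\delta\,\mathrm{OPT}/n]$, which need not be monotone.*
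2. *Every algorithm making at most $e^{cn}$ exact payoff evaluations outputs a profile with social cost above $\rho\,\mathrm{OPT}$, with probability at least $1-e^{-cn}$.*

*Proof.* Take an $m$-player game with an equilibrium $\sigma$ and an optimum $o$ such that $\mathrm{SC}(\sigma)>\rho\,\mathrm{SC}(o)$. Call $\sigma_i$ bad and $o_i$ good. Then $g(1)=\mathrm{SC}(o)/m$ and $b(0)=\mathrm{SC}(\sigma)/m$. The equilibrium condition gives $g(0)\ge b(0)$.

If this inequality is strict, add a private resource of cost $g(0)-b(0)$ to every bad strategy. Now $g(0)=b(0)>\rho\,g(1)$, and $o$ is still optimal.

Choose $0<\delta'\le\delta g(1)$ with $b(0)>\rho(g(1)+\delta')$. For large $k$ we have $|g(1/k)-b(1/k)|<\delta'$, so Lemma 4.9 applies with $\delta'$. In the resulting game,
$$n\,g(1)\le\mathrm{OPT}\le n(g(1)+\delta').$$
The output of the algorithm has a good fraction $t$ within $\theta$ of $1/k$. Its social cost is at least $n\big(tg(t)+(1-t)b(t)\big)-O(1)$. The bracket tends to $b(0)$ as $t\to0$, so the cost exceeds $\rho\,\mathrm{OPT}$ for large $k$, small $\theta$ and large $n$. □

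These lower bounds hold for NCP-CoEA with any population size and any black-box variation operator.

### 4.4 Comparison with Best Response Dynamics

With few strategies, one might hope that a random start already lets best response dynamics avoid the worst equilibria. The next theorem shows otherwise. We use the dynamics considered in [9]: the initial profile is uniform, and at each step a uniformly random player moves to a best response.

**Theorem 4.12.** *For every $\gamma\in(0,1)$ there are arbitrarily large normalised affine congestion games with two strategies per player and $\Phi_{\min}=\Omega(I)$ for which the following holds. With probability $1-e^{-\Omega(I)}$, best response dynamics end in an equilibrium $\sigma$ with*
$$\Phi(\sigma)\ge(2-2\gamma)\Phi_{\min},\qquad\mathrm{SC}(\sigma)\ge(\tfrac52-2\gamma)\mathrm{OPT}.$$

On the same games, Theorem 4.8 guarantees ratios at most $8/5+\varepsilon$ and $23/10+\varepsilon$, for any $\varepsilon>0$ and small enough $\eta$. The construction adds players who congest the good strategies during the early phase of the dynamics.

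*Proof.* Start with the game $G_n$ built from $G(1-\gamma)$, and call its players *main* players. Add $n$ auxiliary players with strategies *on* and *off*, where *off* uses no resource.

Put $L:=\lceil4/\gamma\rceil$. For each main player and each set of $L$ auxiliary players, add a resource with cost $\gamma\nu/\binom nL$. It belongs to the good strategy of that main player and the *on* strategies of those auxiliary players.

All players' costs are bounded in terms of $\gamma$, and every main player contributes at least $1$ to $\Phi$. Scaling by a constant therefore gives a normalised game with $\Phi_{\min}=\Omega(I)$. We work with the unscaled costs.

The strategy *off* is strictly dominant. Suppose a fraction $t$ of the main players is good and a fraction $s$ of the auxiliary players is on. The new resources add $\gamma(1+Ls)$ to the cost of being good. By (6), good costs more than bad by at least
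$$2\gamma-4(t-s)-O(1/n).$$
So for large $n$, bad is the unique best response whenever $t\le s+\gamma/4$.

Let $t_j$ be the fraction of main players that start good and are not selected in the first $j$ steps. Define $s_j$ likewise for the auxiliary players that start on. Both have mean $\frac12(1-\frac1{2n})^j$. Let $T:=\lceil2n\ln(8/\gamma)\rceil$.

Up to time $T$, these fractions depend on $O(n)$ independent choices, each of which changes them by at most $1/n$. By the bounded differences inequality [12] and a union bound, with probability $1-e^{-\Omega(n)}$ they stay within $\gamma/8$ of their means for all $j\le T$. Then $t_j\le s_j+\gamma/4$ for $j\le T$, and $t_j\le t_T\le\gamma/4$ afterwards.

By induction on $j$, the values $t_j$ and $s_j$ are then the actual fractions, and every selected main player chooses bad. The dynamics end with all main players bad and all auxiliary players off. This equilibrium has $\Phi=(4-3\gamma)n$ and $\mathrm{SC}=(5-4\gamma)n$. The profile with all main players good and all auxiliary players off has $\Phi=\mathrm{SC}=2n$. □

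## 5 Conclusion

We studied potential games with a fixed number of strategies per player and bounded, slightly perturbed payoffs. On every class generated by a library, one coevolutionary algorithm with linearly many evaluations matches the approximation ratio for the potential of every subexponential black-box algorithm, up to an additive error $\varepsilon I$. On affine congestion games it provably finds better approximate equilibria than best response dynamics can guarantee. The possible advantage is of order $1/k$, and with unboundedly many strategies the price of anarchy becomes a barrier for all black-box algorithms that tolerate perturbations.

Three questions remain open. Our bounds locate the optimal ratio for the potential of affine games between $2-\frac2k+\frac1{k^2}$ and $2-\frac4{5k}$, but do not determine it. We do not know whether the same guarantees are possible with populations of size polynomial in $k$ and $1/\eta$. Finally, it would be useful to know on which classes a simpler algorithm, such as NCP-CoEA, is already optimal.
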